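\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}

\numberwithin{equation}{section}

\begin{document}

\title[A short proof for a variant of max cut]{A short proof of linear time solvability for a variant of max cut in series parallel graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A cut of a graph has connected sides if each of its two sides induces a connected subgraph, and MAX CS CUT asks for such a cut of maximum weight. Chaourar proposed a linear time algorithm for this problem in series parallel graphs given with a series labeling. We give a short proof based on one remark: the two contractions at a vertex with two neighbors produce the same graph, up to the weight of one edge. The proof allows weights of any sign. It establishes the original algorithm for series parallel graphs without a cut vertex, a restriction which cannot be dropped, and it covers all series parallel graphs once one test is added to the algorithm.
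\end{abstract}

\maketitle

\section{Introduction}

Graphs are finite, undirected and loopless, and may have parallel edges. Terms which are not defined here can be found in Bondy and Murty \cite{BM}.

Let $G=(V,E)$ be a connected graph with $n\geq 2$ vertices, $m$ edges and edge weights $w$. A nonempty proper subset $U$ of $V$ determines the cut $\delta(U)$, made of the edges between the two sides $U$ and $V\backslash U$. Finding a heaviest cut (MAX CUT) is NP-hard \cite{Karp}, but polynomial in planar graphs \cite{Hadlock}. When both sides induce connected subgraphs, $\delta(U)$ is a connected sides cut, also called a bond. Finding a heaviest connected sides cut (MAX CS CUT) is NP-hard even in planar graphs \cite{HV}. For series parallel graphs, Borne et al.\ \cite{Borne} described the convex hull of these cuts through planar duality, and Chaourar \cite{Chaourar} gave a linear time algorithm. Linear time was later reached in larger classes with heavier tools: dynamic programming on tree decompositions \cite{Duarte}, and decomposition into 3-connected components \cite{CJN, KT}. The purpose of this paper is to give a simpler proof for series parallel graphs.

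The closest earlier proof, and the simplest we know, is that of \cite[Theorem 2.1]{Chaourar}. At a vertex $v$ with two neighbors, it contracts the lighter of the two classes of parallel edges, and it examines a cut according to whether it contains the heavier class. A cut containing only the lighter class does not survive this contraction. To complete that proof one therefore needs an exchange argument, left implicit in \cite{Chaourar}: move $v$ to the other side and check that both sides remain connected. We avoid both the cases and the exchange by performing the two possible contractions and comparing the resulting \emph{instances}. They have the same feasible solutions, and the weights of one dominate those of the other.

The reduction rule and the resulting recurrence are Chaourar's. Their counterpart for minimum cuts is an instance of the shrinking tests of Padberg and Rinaldi \cite{PR}. The two elementary facts from which we start are also known: see \cite[Observation 3.6]{CJN} for the effect of a contraction, and the proof of \cite[Lemma 7]{KT} for the remark that a vertex is either alone on its side or together with a neighbor. Our contribution is the shorter argument, together with a correction for graphs having a cut vertex.

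We need a few definitions. As in \cite{Chaourar}, a graph is series parallel if it can be built from a single edge $v_0v_1$ by repeatedly duplicating or subdividing an edge. Numbering the other vertices $v_2,\dots,v_{n-1}$ in their order of creation gives a series labeling. For adjacent vertices $u$ and $v$, we write $w(v,u)$ for the total weight of the edges joining them. Replacing parallel edges by one edge of the same total weight affects neither connectivity nor the weight of any cut, and we do so freely. The contraction $G/vu$ is obtained by deleting the edges between $v$ and $u$ and merging $v$ into $u$. Finally, $\mu(G)$ is the maximum weight of a connected sides cut of $G$. An addition or a comparison of weights counts as one operation.

Section 2 contains the algorithm and its proof. In section 3 we return to the algorithm exactly as it is stated in \cite{Chaourar}. Section 4 treats minimum cuts, and section 5 concludes.

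\section{One recurrence solves MAX CS CUT in series parallel graphs}

\noindent CSCUT Algorithm:
\newline Input: A series parallel graph $G$, a series labeling $v_0,\dots,v_{n-1}$, and real edge weights $w$.
\newline Output: A connected sides cut of $G$ of weight $\mu(G)$.
\newline 1) $G_{n-1}:=G$;
\newline 2) For $j:=n-1$ down to $2$ do steps 3 and 4:
\newline 3) \quad In $G_j$, call the two neighbors of $v_j$ $a_j$ and $b_j$, in such a way that $\alpha_j:=w(v_j,a_j)$ is at least $\beta_j:=w(v_j,b_j)$, and put $s_j:=\alpha_j+\beta_j$;
\newline 4) \quad Form $G_{j-1}$ from $G_j-v_j$ by adding an edge $a_jb_j$ of weight $\alpha_j$;
\newline 5) Let $s_1$ be the total weight of the edges of $G_1$;
\newline 6) Among the $r\geq 1$ with $G-v_r$ connected, choose one maximizing $s_r$;
\newline 7) $U:=\{v_r\}$;
\newline 8) For $j:=r+1$ to $n-1$ do: if $b_j\in U$ then add $v_j$ to $U$;
\newline 9) Return $\delta(U)$.

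\medskip

Step 4 undoes a subdivision, and duplications do not change adjacency. Hence $G_j$ has the same adjacent pairs as the graph built just after the creation of $v_j$, so $v_j$ does have exactly two neighbors in step 3.

For the running time, store every edge in a list attached to its end of larger index. Steps 3 and 4 scan the list of $v_j$ and append one edge to another list, so $m+n-2$ edges are handled in all. One depth-first search finds all cut vertices of $G$ in time $O(m)$ \cite{HT}, which serves step 6. The total time is thus $O(m)$. It is $O(n)$ when each class of parallel edges is given as one weighted edge, because no vertex has more than two neighbors of smaller index.

\begin{thm}\label{main}
For every series parallel graph with a series labeling and arbitrary real weights, CSCUT returns a maximum weight connected sides cut in linear time.
\end{thm}

\begin{proof}
In any graph, the following is immediate:
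\begin{itemize}
\item[$(*)$] contracting two adjacent vertices on the same side of a cut changes neither the weight of the cut nor the number of components of either side.
\end{itemize}
Put $t_j=s_j$ if $G_j-v_j$ is connected, and $t_j=-\infty$ otherwise. A connected side containing $v_j$ either equals $\{v_j\}$ or contains a neighbor of $v_j$. So, by $(*)$, for $j\geq 2$,
\begin{equation}\label{rec}
\mu(G_j)=\max\{\,t_j,\ \mu(G_j/v_ja_j),\ \mu(G_j/v_jb_j)\,\}.
\end{equation}
The two contractions are the same graph, namely $G_j-v_j$ with an extra edge $a_jb_j$. This edge weighs $\beta_j$ in the first and $\alpha_j\geq\beta_j$ in the second, which is $G_{j-1}$. Raising a weight cannot lower $\mu$, so the middle term of \eqref{rec} can be dropped. As $\mu(G_1)=t_1$, we get $\mu(G)=\max_{j\geq 1} t_j$.

It remains to read off the output. For $k>j$, the vertex $v_k$ has a neighbor other than $v_j$ in $G_k$, and merging $v_k$ into it gives $G_{k-1}$ up to weights. Thus $(*)$, applied to the cut $\delta(\{v_j\})$, shows that $G-v_j$ is connected if and only if $G_j-v_j$ is. Step 6 therefore finds $r$ with $s_r=t_r=\mu(G)$. Steps 7 and 8 take the connected sides cut $\delta(\{v_r\})$ of $G_r$ and undo the contractions. By $(*)$, the result is a connected sides cut of $G$ of weight $s_r$.
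\end{proof}

Note that we follow \cite{Chaourar} in making the labeling part of the input. If it is missing, a decomposition tree of $G$ into series and parallel compositions can be computed with $O(m)$ operations \cite{BF}. Listing the two terminals, and then the junction vertices of the series compositions from the root downwards, gives a series labeling.

\section{The original algorithm is correct when there is no cut vertex}

The algorithm MAXCSCUTSP of \cite{Chaourar} contracts a lighter class of parallel edges at $v_j$, for $j=n-1,\dots,2$. It then returns a heaviest of the sets $\Omega_1,\dots,\Omega_{n-1}$, where $\Omega_j$ consists of the edges incident to $v_j$ at the moment when only $v_0,\dots,v_j$ remain.

\begin{cor}
For every series parallel graph without a cut vertex, given with a series labeling and arbitrary real weights, MAXCSCUTSP returns a maximum weight connected sides cut.
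\end{cor}

\begin{proof}
Break ties in CSCUT as MAXCSCUTSP does. The two algorithms then perform the same contractions, so $\Omega_j$ has weight $s_j$ and is the cut produced by steps 7--9 when $r=j$. The test in step 6 rejects no index. Hence the outputs agree, and Theorem \ref{main} applies.
\end{proof}

The hypothesis on cut vertices is absent from \cite[Theorem 2.1]{Chaourar}, but it cannot be omitted. Subdivide $v_0v_1$ once and give both edges weight 1. Then $s_2=2>s_1=1$, so MAXCSCUTSP returns $\delta(\{v_2\})$, whose side $\{v_0,v_1\}$ is disconnected. By Theorem \ref{main}, the test in step 6 is the only repair needed.

\section{The same algorithm solves MIN CUT in series parallel graphs}

The minimum cut problem (MIN CUT) asks for a lightest cut, with no condition on its sides. Since Theorem \ref{main} allows negative weights, the application given in \cite[Section 4]{Chaourar} needs no second algorithm.

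\begin{cor}
For every series parallel graph with a series labeling and positive weights $w$, CSCUT applied to $-w$ returns a $w$-minimum cut in linear time.
\end{cor}

\begin{proof}
By Theorem \ref{main}, the output is a lightest connected sides cut. We recall the standard reason why every minimum cut has connected sides. If a side $U$ splits into nonempty parts $U_1$ and $U_2$ with no edge between them, then $\delta(U)$ is the disjoint union of $\delta(U_1)$ and $\delta(U_2)$. Both are nonempty because $G$ is connected, so $\delta(U_1)$ is lighter than $\delta(U)$.
\end{proof}

\section{Conclusion}

In any connected graph, MAX CS CUT can be solved by branching on the neighbor, if any, which shares the side of a given vertex. At a vertex with two neighbors, the two branches are the same graph and one dominates the other. Along a series labeling the branching therefore disappears, and this gives linear time. With three neighbors the contracted graphs need not coincide, so larger classes call for a further idea.

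\end{document}
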